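# Bounds for absolute moments of U-quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel of degree $m$ is evaluated on all $N=\binom nm$ subsamples of an i.i.d. sample of size $n\ge 100m$, and the values are arranged in increasing order. We find exactly which moments of the $i$th value are controlled by the absolute moment of order $\delta$ of the kernel. The moment of order $k$ is controlled if and only if $k/\delta$ does not exceed the least number of observations that together enter at least $\min(i,N-i+1)$ subsamples. For the median this number is within 1 of $n(1-2^{-1/m})$. We also find the order of the best constant. Outside a boundary zone, Gribkova's inequality for ordinary order statistics extends to every degree with an absolute constant. The proof rests on an exact theorem on fractional matchings with bounded weights, valid for all $m\ge2$ when $n\ge100m$.

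**MSC:** 62G30, 60E15, 05D05.

Consider an i.i.d. sample $X_1,\dots,X_n$ from an arbitrary measurable space and a measurable real function $h$ of $m$ arguments. For $I=\{l_1<\dots<l_m\}\subset\{1,\dots,n\}$ write $H_I=h(X_{l_1},\dots,X_{l_m})$, and let $H=h(X_1,\dots,X_m)$. The $N=\binom nm$ variables $H_I$, arranged as $H_{1:N}\le\dots\le H_{N:N}$, are the *U-quantiles*. For $k,\delta>0$ and $1\le i\le N$ we use the notation
$$
\rho=k/\delta,\qquad r=\lceil\rho\rceil,\qquad j=\min(i,N-i+1),\qquad g(u)=u(1-u).
$$
The number of sets $I$ that meet $\{1,\dots,s\}$ is
$$
b_s=\binom nm-\binom{n-s}m\qquad(b_s=N\text{ for }s>n-m).
$$

**Theorem 1.** *There is an absolute constant $C$ such that, whenever $n\ge100m$ and $b_r\le i\le N-b_r+1$,*
$$
\mathbf E|H_{i:N}|^k\le\left\{\frac{C\,\mathbf E|H|^\delta}{g\bigl(i/(N+1)\bigr)}\right\}^{\rho}.\tag{1}
$$

The next theorem treats the remaining indices and shows that the order in (1) is right. Let $M$ be the least constant such that $\mathbf E|H_{i:N}|^k\le M\{\mathbf E|H|^\delta\}^\rho$ for all kernels and all distributions.

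**Theorem 2.** *Let $n\ge100m$.*

*(a) If $j\le b_{r-1}$, then $M=\infty$. Moreover, $\mathbf E|H_{i:N}|^k$ can be infinite while $\mathbf E|H|^\delta$ is finite.*

*(b) If $b_{r-1}<j<b_r$, then $M$ is finite. Up to factors depending only on $m$ and $\rho$, it equals*
$$
n^{r-1}\left(\frac N{j-b_{r-1}}\right)^{\rho-r+1}.\tag{2}
$$

*(c) If $j\ge b_r$, then $M\ge\frac12\{12\,g(i/(N+1))\}^{-\rho}$.*

**Consequence.** *Let $n\ge100m$, $0<u\le1/2$ and $\sigma=n\bigl(1-(1-u)^{1/m}\bigr)$. Suppose that $\sum_i|c_i|\le1$ and that $c_i=0$ when $\min(i,N-i+1)<uN$. If $\rho\le\sigma-2$, then*
$$
\mathbf E\Bigl|\sum_ic_iH_{i:N}\Bigr|^k\le\bigl\{Cu^{-1}\mathbf E|H|^\delta\bigr\}^\rho .
$$
*If $\rho\ge\sigma+1$, then $H_{\lceil uN\rceil:N}$ can have an infinite moment of order $k$ although $\mathbf E|H|^\delta<\infty$.*

The main step is combinatorial. Let $G$ be a family of $m$-subsets of $\{1,\dots,n\}$. A *fractional matching of size $s$* in $G$ is a system of weights $f_I\ge0$, $I\in G$, with $\sum_If_I=s$ and $\sum_{I\ni l}f_I\le1$ for every index $l$.

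**Theorem 3.** *Let $m\ge2$ and $s\ge1$ be integers, and let*
$$
n\ge100m,\qquad n\ge s\left(\tfrac75m+\tfrac12\right).\tag{3}
$$

*(a) If $|G|>b_{s-1}$, then $G$ has a fractional matching of size $s$.*

*(b) If $|G|\ge b_s$, then $G$ has a fractional matching of size $s$ whose weights are all at most $400/(b_s-b_{s-1})$.*

The family of all sets meeting $\{1,\dots,s-1\}$ shows that (a) is exact. The family of all sets meeting $\{1,\dots,s\}$ shows that 400 cannot be replaced by a number below 1. The numerical constants have not been optimized, and the case $n<100m$ is not settled here.

For $m=1$ we have $b_s=s$, the zone in Theorem 2(b) is empty, and (1) is the inequality of Gribkova (1995), who gave an explicit constant. Best constants for $m=1$ and nonnegative observations were found by Papadatos (2018). For $m\ge2$ the U-quantiles include the Hodges–Lehmann and Theil–Sen estimators. Their linear combinations are the generalized L-statistics of Serfling (1984); see also Borovskikh and Weber (2010). The usual tail estimate for them is the inequality of Hoeffding (1963), which yields finite moments for $\rho<\lfloor n/m\rfloor j/N$. At the median this is about $n/(2m)$, whereas the true limit is about $(n/m)\log2$ when $m$ is large.

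Theorem 3(a) is the fractional form of the matching conjecture of Erdős (1965) in the range (3). The conjecture itself was proved for $n\ge(2s-1)m-s+1$ by Frankl (2013), and for large $s$ and $n\ge(s-1)(5m-2)/3$ by Frankl and Kupavskii (2022). For large $m$ and $s$ these results reach the levels $j/N\approx0.39$ and $0.45$, and so miss the median. Alon et al. (2012) related the fractional problem to small deviations of sums of independent variables.

I also recall preprints of 2026, quoted from memory and not used here, which prove Feige's small deviation conjecture (Fu et al., building on Vlassis and Thomas) and deduce the matching conjecture for $n\ge(m+1)(s-1)$ when $s$ is large in terms of $m$ (Cao, Liu and Zhang). For fixed $m$ and large $s$ that range is wider than (3). Theorem 3 adds uniformity in $m$ and the bound on the weights. Both are needed in our proof of (1).

In the proof of Theorem 3, the splitting according to $s$ leading indices and the averaging over disjoint sets follow Frankl (2013). That fractional matchings give moment inequalities is due to Finner (1992). Lemma 1 below is a version in which the matching may depend on the sample; its proof imitates the chain rule proof of Shearer's inequality.

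**Proof of Theorem 1.** We use Theorem 3, which is proved last. Put $Y_I=|H_I|^\delta$ and $Y=|H|^\delta$, and let $Y_{(j)}$ be the $j$th largest of the $Y_I$. Whatever the sign of $H_{i:N}$, at least $j$ of the $H_I$ have modulus at least $|H_{i:N}|$. Hence
$$
|H_{i:N}|^k\le Y_{(j)}^{\rho}.\tag{4}
$$

**Lemma 1.** *Let $m\ge2$ and $sm\le5n/7$. Suppose that every family of $j$ sets has a fractional matching of size $s$ with weights at most $\beta$. Then*
$$
\bigl\{\mathbf EY_{(j)}^s\bigr\}^{1/s}\le\frac{\beta N}{s}\,e^{4\beta b_1}\,\mathbf EY.\tag{5}
$$

*Proof.* By monotone convergence we may replace $Y_I$ by $\min(Y_I,K)+\varepsilon$. So assume that these variables are bounded and bounded away from zero.

For a positive vector $x=(x_1,\dots,x_n)$ let $\bar x$ be its arithmetic mean, and put $x^I=\prod_{l\in I}x_l$. Set $\alpha=n/s-m>0$ and $\gamma=s(\beta N)^{-1}e^{-4\beta b_1}$. We claim that, at every sample point and for every $x$,
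$$
\gamma\,Y_{(j)}\Bigl(\prod_lx_l\Bigr)^{1/s}\le\bar x^{\,\alpha}\,\frac1N\sum_IY_Ix^I.\tag{6}
$$
Both sides are homogeneous of degree $n/s$, so let $\bar x=1$. Take a fractional matching $f$ as in the hypothesis on $j$ sets with the largest $Y_I$, and put $d_l=\sum_{I\ni l}f_I$. The inequality between the arithmetic and geometric means gives
$$
\sum_IY_Ix^I\ge\frac{Y_{(j)}}\beta\sum_If_Ix^I\ge\frac{sY_{(j)}}\beta\prod_lx_l^{d_l/s}.
$$
Thus (6) will follow from $\sum_ly_l\log x_l\le4s\beta b_1$, where $y_l=1-d_l$.

The $y_l$ are nonnegative and have mean $\bar y=1-sm/n\ge2/7$. Put $v_l=d_l-sm/n$ and $Q=\sum v_l^2$. Using $\log t\le t-1$ twice, we get
$$
\sum_ly_l\log x_l\le\sum_ly_l\log\frac{y_l}{\bar y}\le\sum_l\frac{(y_l-\bar y)^2}{\bar y}\le4Q.
$$
Write $v(I)=\sum_{l\in I}v_l$. Since $\sum v_l=0$,
$$
\sum_Iv(I)^2=\left\{\binom{n-1}{m-1}-\binom{n-2}{m-2}\right\}Q\le b_1Q.
$$
Also $\sum f_I^2\le s\beta$. By Cauchy's inequality,
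$$
Q=\sum_lv_ld_l=\sum_If_Iv(I)\le(s\beta b_1Q)^{1/2}.
$$
So $Q\le s\beta b_1$, and (6) follows.

We now choose a random $x$. Let
$$
W=\frac{Y_{(j)}^s}{\mathbf EY_{(j)}^s},\qquad W_l=\mathbf E(W\mid X_1,\dots,X_l),\qquad x_l=\frac{W_{l-1}}{W_l},
$$
with $W_0=1$. Then $\prod x_l=1/W$, so the left side of (6) is the constant $\gamma\{\mathbf EY_{(j)}^s\}^{1/s}$.

For any set $J$ of indices and any nonnegative function $F$ of $(X_l)_{l\in J}$,
$$
\mathbf E\bigl(Wx^JF\bigr)=\mathbf E\Bigl(F\prod_{l\notin J}\frac{W_l}{W_{l-1}}\Bigr)=\mathbf EF.\tag{7}
$$
To see the last equality, integrate out the $X_l$ with $l\notin J$ in decreasing order of $l$. At each step only one remaining factor depends on $X_l$, and its integral is 1.

Let $T=N^{-1}\sum Y_Ix^I$. By (7), $\mathbf E(W\bar x)=1$ and $\mathbf E(WT)=\mathbf EY$. Raise (6) to the power $1/(1+\alpha)$, multiply by $W$ and take expectations. Hölder's inequality gives
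$$
\gamma\{\mathbf EY_{(j)}^s\}^{1/s}\le\{\mathbf E(W\bar x)\}^\alpha\,\mathbf E(WT)=\mathbf EY,
$$
which is (5). ∎

We next check that Theorem 3 reaches the median. We claim that, for $n\ge100m$ and $s\ge1$,
$$
b_{s-1}<N/2\quad\text{implies (3) and}\quad b_s-b_{s-1}>b_1/2.\tag{8}
$$
Indeed, $1/2<\binom{n-s+1}m/N\le(1-(s-1)/n)^m$. Since $(1-e^{-t})^{-1}\ge1/t+1/2$ for $t>0$, this gives
$$
n\ge\frac{s-1}{1-2^{-1/m}}\ge(s-1)\left(1.44m+\tfrac12\right).
$$
For $s\ge50$ this implies (3), and for $s<50$ condition (3) follows from $n\ge100m$. Finally,
$$
b_s-b_{s-1}=\frac m{n-s+1}\binom{n-s+1}m>\frac{mN}{2n}=\frac{b_1}2 .
$$

Now let $j\ge b_r$, and let $s\ge r$ be the largest integer with $b_s\le j$. Then $b_{s-1}\le j-1<N/2$ and $j<b_{s+1}\le2sb_1$. If $m\ge2$, then by (8) and Theorem 3(b) we may use Lemma 1 with $\beta=800/b_1$. Since $\rho\le s$, we obtain
$$
\{\mathbf EY_{(j)}^\rho\}^{1/\rho}\le\{\mathbf EY_{(j)}^s\}^{1/s}\le C\,\frac Nj\,\mathbf EY\tag{9}
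$$
with an absolute constant $C$.

If $m=1$, then $s=j$, and $Y_{(j)}^j$ is at most the sum of all products of $j$ distinct $Y_I$. This sum has expectation $\binom nj(\mathbf EY)^j\le(en\,\mathbf EY/j)^j$, so (9) holds again.

Inequality (1) follows from (4), (9) and $g(i/(N+1))\le j/N$. ∎

**Proof of Theorem 2.** In the examples we construct a nonnegative kernel and estimate its $j$th largest value. After changing the sign of the kernel if necessary, this value is $|H_{i:N}|$. We use the standard fact that a binomial variable whose mean is at least an integer $a$ is at least $a$ with probability at least $1/2$. Let $s$ be the least integer with $b_s\ge j$.

(a) Here $s\le r-1<\rho$. Take $h=\max(x_1,\dots,x_m)$ and positive observations with $\mathbf P(X_1^\delta>t)=t^{-\rho/s}$ for $t\ge1$. Then $\mathbf EY<\infty$. On the other hand $Y_{(j)}\ge\min_{l\le s}X_l^\delta$. Hence $\mathbf P(Y_{(j)}>t)\ge t^{-\rho}$, and $\mathbf EY_{(j)}^\rho=\infty$.

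(c) Take the same kernel and observations in $\{0,1\}$ with mean $s/n$. Then $Y_{(j)}=1$ with probability at least $1/2$, and $\mathbf EY\le sm/n=sb_1/N$. By (8), $(s-1)b_1/2\le b_{s-1}<j$. Also $b_1\le j$. Hence
$$
\mathbf EY\le3j/N\le12\,g(i/(N+1)),
$$
which proves (c).

(b) Here $m\ge2$ and $b_{r-1}<N/2$. By (8) and Theorem 3(a), Lemma 1 applies with $s=r$ and $\beta=1$. Thus $M<\infty$. Since also $M\ge1$, it suffices to prove (2) for $n$ large in terms of $m$ and $r$. Below, $c$ and $K$ denote positive numbers depending only on $m$ and $\rho$. Put $q=j-b_{r-1}$, so that $1\le q<b_1\le n^{m-1}$.

We first show that any family $G$ of $j$ sets contains at least $cqn^{(m-1)(r-1)}$ ordered $r$-tuples of disjoint sets. Put $\eta=1/(4r\,m!)$, and call an index *heavy* if it lies in at least $\eta n^{m-1}$ sets of $G$. Two given indices lie together in at most $n^{m-2}$ sets. So at least $\eta n^{m-1}/2$ sets of $G$ contain a given heavy index and avoid any $rm$ other prescribed indices. There are three cases.

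- If there are at least $r$ heavy indices, fix $r$ of them. Choose successively a set through each, avoiding the other fixed indices and the sets already chosen.
- If there are exactly $r-1$, start with one of the at least $q$ sets of $G$ that avoid them all, and continue in the same way.
- If there are fewer, then at least $b_{r-1}-b_{r-2}\ge2rm\eta n^{m-1}$ sets of $G$ avoid them. Each of these meets at most $m\eta n^{m-1}$ sets of $G$. So we can choose $r$ disjoint ones successively, with at least $\eta n^{m-1}$ choices each time.

In each case the required count follows.

For each of these tuples, $Y_{(j)}^r\le Y_{I_1}\cdots Y_{I_r}$. By independence, the sum of such products over all disjoint $r$-tuples has expectation at most $N^r(\mathbf EY)^r$. Therefore
$$
\mathbf EY_{(j)}^r\le Kn^{r-1}\frac Nq(\mathbf EY)^r.
$$
We also have $\mathbf EY_{(j)}^{r-1}\le Kn^{r-1}(\mathbf EY)^{r-1}$. This is trivial for $r=1$, and for $r\ge2$ it follows from (9) with $r-1$ in place of $\rho$. Hölder's inequality between the two exponents gives the upper bound in (2).

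For the lower bound put $\varepsilon=q/N<m/n$. Let $a$ be the least integer with $\binom am\ge q$, so that $a^m\le Kq$. Let the observations take the values $2$, $1$ and $0$ with probabilities $\varepsilon$, $2a/n$ and $1-\varepsilon-2a/n$. Put $h=1$ if some argument equals 2 or all arguments equal 1, and $h=0$ otherwise. Then $\mathbf EY\le K\varepsilon$.

With probability at least $c(n\varepsilon)^{r-1}$, exactly $r-1$ observations equal 2. Given this event, at least $a$ observations equal 1 with probability at least $1/2$, and then $Y_{(j)}=1$. Thus $M\ge cn^{r-1}\varepsilon^{r-1-\rho}$,   which is the lower bound in (2). ∎

**Proof of the Consequence.** Put $j=\lceil uN\rceil$, and let $s$ be the least integer with $b_s\ge j$. For $0\le p\le n-m$,
$$
\Bigl(1-\frac p{n-m}\Bigr)^m\le1-\frac{b_p}N\le\Bigl(1-\frac pn\Bigr)^m .
$$
Hence $\sigma(1-m/n)\le s<\sigma+1$. Since $\sigma m/n\le\log2$, we get $|s-\sigma|<1$.

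If $\rho\le\sigma-2$, then $r\le s-1$ and $b_r<j$. The bound now follows from (9) and $|\sum c_iH_{i:N}|^\delta\le Y_{(j)}$. If $\rho\ge\sigma+1$, then $r-1\ge s$, and Theorem 2(a) applies. ∎

**Proof of Theorem 3.** The key is a comparison between the lower and upper tails of a sample sum.

**Lemma 2.** *Let $\xi_1,\dots,\xi_m$, $m\ge2$, be drawn without replacement from $n'$ numbers in $[0,\omega]$ whose sum is $V$. Put*
$$
S=\xi_1+\dots+\xi_{m-1},\quad S'=S+\xi_m,\quad\mu=\mathbf ES,\quad\nu=\mathbf ES',\quad L=\frac{n'-m+1}m .
$$
*Let $a>\omega$ and $x\le a-\omega$. Then*
$$
aL\,\mathbf P(S'\ge a)\le\mathbf E(V-S;\,S\ge x).\tag{10}
$$
*If moreover $\nu+\mu/4\le a-\omega$, then*
$$
4(x-\mu)\,\mathbf P(S'\ge a)\le\nu\,\mathbf P(S<x).\tag{11}
$$

*Proof.* Write $\pi=\mathbf P(S'\ge a)$. The event $S'\ge a$ implies $S\ge x$. By exchangeability,
$$
a\pi\le m\mathbf E(\xi_m;S'\ge a)\le m\mathbf E(\xi_m;S\ge x)=L^{-1}\mathbf E(V-S;S\ge x).
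$$
This is (10).

In proving (11) we may assume $V>0$ and $x>\mu$. Since $V-\mu=L\nu$, inequality (10) gives $\mathbf P(S\ge x)\ge a\pi/\nu$. Exchangeability and $\mu/\nu=(m-1)/m$ also give
$$
\mathbf E(S-x;S\ge x)\ge\mathbf E(S-x;S'\ge a)\ge(a\mu/\nu-x)\pi .
$$
Consequently
$$
\mathbf E(S-\mu;S\ge x)\ge(x-\mu)\frac{a\pi}\nu+\Bigl(\frac{a\mu}\nu-x\Bigr)\pi=\frac{\pi x(a-\nu)}\nu.\tag{12}
$$

For an estimate in the other direction we use the standard size-bias coupling. Fix a member of the population. If it is absent from the first $m-1$ draws, put it in place of a randomly chosen one. The resulting subset is uniform among those containing that member, and its sum is at most $S+\omega$. Hence
$$
\mathbf E\,S\varphi(S)\le\mu\,\mathbf E\varphi(S+\omega)
$$
for every nondecreasing $\varphi$.

Take $\varphi(y)=\min(y,x)$. On $\{S\ge x\}$ the difference $\mu\varphi(S+\omega)-S\varphi(S)$ equals $x(\mu-S)$. On $\{S<x\}$ it is at most $\mu(S+\omega)-S^2\le\mu(\omega+\mu/4)$. Therefore
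$$
x\,\mathbf E(S-\mu;S\ge x)\le\mu(\omega+\mu/4)\,\mathbf P(S<x).\tag{13}
$$
By assumption $0<\omega+\mu/4\le a-\nu$. So (12) and (13) give $\pi x^2\le\mu\nu\,\mathbf P(S<x)$. Since $x^2\ge4\mu(x-\mu)$, (11) follows. ∎

Put $B=b_s-b_{s-1}=\binom{n-s}{m-1}$. Let $w_1,\dots,w_n\ge0$ satisfy $\Delta=s-\sum w_l>0$, and write $w(I)=\sum_{l\in I}w_l$. We shall prove that
$$
\#\{I:w(I)\ge1\}\le b_{s-1},\tag{14}
$$
$$
\sum_{I\in G}(1-w(I))_+\ge\frac{B\Delta}{400}\qquad\text{if }|G|\ge b_s.\tag{15}
$$

These two inequalities imply the theorem by linear programming duality. The largest size of a fractional matching equals the least $\sum w_l$ over $w\ge0$ with $w(I)\ge1$ on $G$. So (14) gives (a). Under the additional constraint $f_I\le\beta$, the largest size equals
$$
\min_{w\ge0}\Bigl\{\sum_lw_l+\beta\sum_{I\in G}(1-w(I))_+\Bigr\}.
$$
So (15) gives (b), with $\beta=400/B$.

Replacing $w_l$ by $\min(w_l,1)$ leaves the left sides of (14) and (15) unchanged and does not decrease $\Delta$. We may thus assume $1\ge w_1\ge\dots\ge w_n$. Put
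$$
t_l=1-w_l\quad(l\le s),\qquad t=t_s,\qquad V=\sum_{l>s}w_l .
$$
Then $0\le t_1\le\dots\le t_s$ and $\sum t_l=V+\Delta$. In particular $V<st$.

Apply the notation of Lemma 2 to the population $w_{s+1},\dots,w_n$, with $n'=n-s$ and $\omega=1-t$. By (3), $n'\ge s(7m/5-1/2)$. Since $m\ge2$, this yields
$$
s\mu\le\frac57V,\qquad\nu+\frac\mu4=\frac{(5m-1)V}{4n'}\le\frac{45}{46}\,\frac Vs,\qquad L\nu\le V.\tag{16}
$$

For $z\ge0$ define
$$
A(z)=\sum_{l\le s}\mathbf P(S<t_l-z),\qquad D(z)=A(z)-L\,\mathbf P(S'\ge1-z).
$$
Among the sets with $w(I)<1-z$, exactly $BA(z)$ meet $\{1,\dots,s\}$ in one point, and exactly $BL\,\mathbf P(S'<1-z)$ avoid it. As $BL=N-b_s$, it follows that
$$
\#\{I:w(I)\ge1-z\}\le b_s-BD(z).\tag{17}
$$

Let $0\le z\le V/(50s)$. By (16), $\nu+\mu/4\le t-z$. So (11) applies with $a=1-z$ and $x=t_l-z$. Put $R=\sum_{l\le s}(t_l-z-\mu)$. Again by (16),
$$
R-\frac V4\ge\Delta+\frac V{28}-sz>0 .
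$$
Summing (11) over $l$ and using $L\nu\le V$, we obtain
$$
L\,\mathbf P(S'\ge1-z)\le\frac{V}{4R}A(z).
$$
Moreover $t\,\mathbf P(S<x)\ge\mathbf E(x-S)_+\ge x-\mu$ for $x\le t$, so that $A(z)\ge R/t$. Combining these estimates, we find
$$
D(z)\ge\frac{\Delta+V/28-sz}t,\qquad0\le z\le\frac V{50s}.\tag{18}
$$

*Proof of (14).* By (17) it is enough to show $D(0)\ge1$. If $V\ge28t$, this follows from (18).

Suppose that $V<28t$, and put $\lambda=\lfloor n'/(m-1)\rfloor$. By (3),
$$
\lambda-s+1>\frac{n-sm}{m-1}\ge\frac{2n}{7m}>28 .
$$
Choose uniformly at random $\lambda$ disjoint $(m-1)$-subsets of $\{s+1,\dots,n\}$, and let $S_1\ge\dots\ge S_\lambda$ be their weights. Since $S_1+\dots+S_s\le V<\sum t_l$, there is $p\le s$ with $S_p<t_{s+1-p}$.

At most $p-1$ of the weights are then at least $t$. Each of the $p-1$ numbers $t_{s+1-p},\dots,t_{s-1}$ exceeds at least $\lambda-p+1>28$ of the weights. Thus
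$$
\sum_{l<s}\#\{v:S_v<t_l\}\ge28\,\#\{v:S_v\ge t\}.
$$
Taking expectations gives $\sum_{l<s}\mathbf P(S<t_l)\ge28\theta$, where $\theta=\mathbf P(S\ge t)$. By (10), $L\,\mathbf P(S'\ge1)\le(V-t)\theta\le27\theta$. Hence
$$
D(0)\ge28\theta+(1-\theta)-27\theta=1 .
$$

*Proof of (15).* If $|G|\ge b_s$, then by (17), for every $\kappa\ge0$,
$$
\sum_{I\in G}(1-w(I))_+=\int_0^\infty\#\{I\in G:w(I)<1-z\}\,dz\ge B\int_0^\kappa D(z)\,dz .
$$
If $V\ge st/8$, take $\kappa=V/(50s)\ge t/400$. By (18) the last integral is at least $\kappa\Delta/t\ge\Delta/400$.

If $V<st/8$, take $\kappa=t-\nu$. By (16), $7t/8\le\kappa\le t$. Since $(t_l-S)_+\le t$,
$$
\int_0^\kappa A(z)\,dz=\sum_{l\le s}\mathbf E\min\{(t_l-S)_+,\kappa\}\ge\frac78\sum_{l\le s}(t_l-\mu)\ge\frac78\Delta+\frac V4 .
$$
The draws are negatively correlated, so $\operatorname{Var}S'\le\omega\nu$. Using $(y-\omega)_+\le y^2/(4\omega)$, we get
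$$
L\int_0^\kappa\mathbf P(S'\ge1-z)\,dz\le L\,\mathbf E(S'-\nu-\omega)_+\le\frac{L\nu}4\le\frac V4 .
$$
If $\omega=0$, then $S'=0$ and this estimate is trivial. Subtracting, we obtain $\int_0^\kappa D(z)\,dz\ge7\Delta/8$. This proves (15), and with it Theorem 3. ∎
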